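# The minimal number of events for boundary stabilization of the FitzHugh–Nagumo equation at the critical rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boundary-controlled FitzHugh–Nagumo system on $(0,1)$, with threshold parameter $a$, has a critical decay rate $\delta$ set by its ordinary differential equation. We determine how many events are needed to reach this rate when events occur on a sufficiently fine clock and each event gives the controller one exact sample of a scalar sensor. The sensor must detect the modes that decay too slowly. It must also either be localized or, like the backstepping kernel, have a smooth density that is nonzero at an endpoint. If $\Lambda=\sum_{k\ge1}(\delta-a-k^2\pi^2)_+$ is positive, the answer is

$$(2+o(1))\sqrt{\Lambda T/\log T}\quad\text{events up to time }T.$$

A linear controller with a precomputed schedule attains this count for the linearized system and for small data of the cubic system. One additional state-dependent event covers all data when $0<a<1$. No measurable scheme does better, even if its triggering rule knows the full state. This lower bound holds for almost every Gaussian datum of the linearized system, and in the worst case over small data for the cubic system. We also find the exact asymptotic count when the decay is relaxed by a factor $e^{\epsilon t^\alpha}$, with $\epsilon$ small and $0<\alpha<1$.

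## 1. Introduction

### 1.1. Motivation

The purpose of event-triggered control is to obtain a prescribed performance with few transmissions [Tab07]. For partial differential equations, the usual approach starts from a stabilizing feedback and adds a triggering rule. One then proves that stability survives and that events do not accumulate; see [WS20, EKK21, KM25, BE25] and the observer-based designs of [BBELL26]. A dwell-time estimate bounds the number of events in $[0,T]$ by a multiple of $T$. It does not say how many events the plant requires.

Hernández-Santamaría, Majumdar and de Teresa [HMT24] applied this approach to the linearized FitzHugh–Nagumo system. In this model infinitely many eigenvalues accumulate at a point $-\delta$. Continuous backstepping attains the decay rate $\delta$, and no bounded linear feedback exceeds it [CDM24]. In [HMT24] the controller receives one real number at each event. The decay rate stated there is $\delta-\epsilon$, and the loss is presented as the cost of using piecewise constant controls.

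This raises the question of what the critical rate really costs in events. We answer it by optimizing over both the triggering rule and the control law. The rate $\delta$ can be kept, also for the nonlinear equation, with an event frequency that tends to zero. However, logarithmically many events suffice for every smaller rate, whereas the rate $\delta$ requires a number of order $\sqrt{T/\log T}$.

### 1.2. Setting of the problem

Let $a\in\mathbb R$ and $\rho,\gamma,\delta>0$. We consider

$$
\begin{cases}
\partial_tv=\partial_x^2v-av-\rho w+f(v)&\text{in }(0,\infty)\times(0,1),\\
\partial_tw=\gamma v-\delta w&\text{in }(0,\infty)\times(0,1),\\
v(t,0)=0,\quad v(t,1)=q(t)&\text{in }(0,\infty),
\end{cases}\tag{1.1}
$$

with initial datum $(v_0,w_0)\in H=L^2(0,1)^2$. The *cubic system* has $f(v)=(1+a)v^2-v^3$, so that $-av+f(v)=-v(v-1)(v-a)$. The *linearized system* has $f=0$. Put

$$a_k=k^2\pi^2+a-\delta,\qquad \Lambda=\sum_{a_k<0}|a_k|,\qquad m=2\,\#\{k\ge1:a_k<0\}.$$

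If $\Lambda=0$, the linearized system decays at rate $\delta$ without control. **We assume throughout that $\Lambda>0$.**

The sensor is a finite signed measure $\nu$ on $(0,1)$, with output $y(t)=\int v(t,x)\,d\nu(x)$. Let $\phi_k=\sqrt2\sin(k\pi x)$ and $c_k=\int\phi_k\,d\nu$. Events take place on a clock $\mathbb T=\{h,2h,\dots\}$, and we write $I_i=[ih,(i+1)h)$. The upper bound uses the first of the following hypotheses, and the lower bound uses the second.

- **(H1)** $h\sqrt{\rho\gamma}<\pi$, and $c_k\ne0$ whenever $a_k<0$.
- **(H2)** Either $\nu\neq0$ vanishes on some subinterval, or $\nu$ has a density $g\in C^1([0,1])$ with $(g(0),g(1))\ne(0,0)$.

Generic point electrodes and the backstepping functional of [HMT24] are covered; see Section 6.

**Definition 1.1.** A *scheme* has two components.

1. (Triggering rule) A Borel map assigns to each initial datum a finite or infinite set of event times $t_1<t_2<\cdots$ in $\mathbb T$.
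2. (Control law) On each $I_i$ the control is constant. Its value is a Borel function of $i$ and of the list $(t_j,y(t_j))_{t_j\le ih}$.

We denote by $N(T)$ the number of events up to time $T$.

The initial datum determines the trajectory, so this definition includes all Borel rules that inspect the full state at the clock times. Some restriction on timing is needed for the question to be meaningful, because one exact event time can encode unlimited information [KTCF20].

Fix $0\le\alpha\le1$ and $0<\epsilon<\delta/2$, and set $\varphi(t)=\epsilon t^\alpha$. We ask for the estimate

$$\|(v,w)(t)\|+|q(t)|\le Me^{-\delta t+\varphi(t)}\|(v_0,w_0)\|,\qquad t\ge0.\tag{1.2}$$

The critical rate is the case $\alpha=0$, and the rate $\delta-\epsilon$ is the case $\alpha=1$. Define

$$
\mathsf N(T)=
\begin{cases}
2\sqrt{\Lambda T/\log T},&0\le\alpha\le\frac12,\\[1mm]
\dfrac{\Lambda}{\epsilon(1-\alpha)}\,T^{1-\alpha},&\frac12<\alpha<1,\\[3mm]
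\dfrac\Lambda\epsilon\log T,&\alpha=1.
\end{cases}\tag{1.3}
$$

Under (H1), Theorem 4.5 obtains (1.2) with $N(T)\le(1+o(1))\mathsf N(T)$, for the linearized system and for small data of the cubic system. Under (H2), Theorem 5.3 shows that this count cannot be improved when $\alpha<1$. When $\alpha=1$, it gives the same lower bound with $\Lambda-m\epsilon$ in place of $\Lambda$. The lower bounds are almost sure statements for the linearized system and worst-case statements for the cubic one.

In particular, at the critical rate, state-dependent triggering has no first-order advantage over a fixed schedule. Relaxing the decay by a factor $e^{\epsilon\sqrt t}$ saves nothing to first order either.

The critical count has a simple explanation. After multiplication by $e^{\delta t}$, the unstable modes expand volume by $e^{\Lambda T}$. The sensor sees them together with infinitely many slow modes, whose rates are of order $k^{-2}$. With $j$ samples, this background can be predicted up to time $T$ with an error of about $(T/j^3)^j$. The product of these errors over $j\le n$ is about $\exp(-\frac12n^2\log(n^3/T))$. It balances $e^{\Lambda T}$ when $n\sim2\sqrt{\Lambda T/\log T}$.

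The proofs draw on several earlier ideas. Volume counting comes from the data-rate theorems [NE03, TM04], which bound a number of bits. Here the samples have infinite precision, and their usefulness is limited by the accumulating spectrum. Recovery of a parabolic state from sparse time samples at one point was studied in [DZ14, AAK19]. Our schedule is a form of variance-based triggering [TD14], and we analyze it by a determinant argument of the kind used for greedy algorithms [DPW13]. We know of no earlier published lower bound on the number of events for this system.

### 1.3. Outline of the paper

Section 2 describes the spectrum and the sensor. Section 3 contains the well-posedness result and two volume estimates. In Section 4 we construct the scheme, count its events and prove stability. Section 5 proves the lower bounds. Section 6 discusses the hypotheses and the setting of [HMT24].

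## 2. Brief description of the spectral structure

Let $b=\sqrt{\rho\gamma}$. For an amplitude $\kappa\in(0,1]$, set

$$Y=(V,W)=\kappa^{-1}e^{\delta t}\big(v,\sqrt{\rho/\gamma}\,w\big),\qquad Q=\kappa^{-1}e^{\delta t}q .$$

Then (1.1) becomes

$$
\begin{cases}
\partial_tV=\partial_x^2V+(\delta-a)V-bW+F,\qquad \partial_tW=bV,\\
V(t,0)=0,\quad V(t,1)=Q(t),\qquad Y(0)=Y_0.
\end{cases}\tag{2.1}
$$

For the cubic system,

$$F=F_\kappa(V):=\kappa(1+a)e^{-\delta t}V^2-\kappa^2e^{-2\delta t}V^3 .$$

The linearized system gives $F=0$, and we refer to it as the case $\kappa=0$ of (2.1). We call $Q$ *admissible* if $e^{-\delta t}Q$ is constant on each $I_i$. We write $\mathcal CY=\int V\,d\nu$. Constants $C,c>0$ may depend on all fixed parameters.

Let $A$ be the generator of (2.1) with $F=Q=0$. On the plane $H_k=\mathbb R^2\phi_k$ it acts by

$$A_k=\begin{pmatrix}-a_k&-b\\ b&0\end{pmatrix},$$

whose characteristic polynomial is $\omega^2+a_k\omega+b^2$. Let $H_+$ be the sum of the planes with $a_k<0$, let $H_-=H_+^\perp$, and let $P_\pm$ be the orthogonal projections. The restriction $A_+=A|_{H_+}$ has $m$ eigenvalues $\omega_1,\dots,\omega_m$, counted with multiplicity. They have positive real parts, their sum is $\Lambda$, and $|\operatorname{Im}\omega_i|\le b$. The sign of the symmetric part of $A_k$ gives

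$$\|e^{tA}P_-\|\le1,\qquad\|e^{-tA_+}\|\le1\qquad(t\ge0).\tag{2.2}$$

Choose $k_0$ such that $a_k\ge\max(3b,2k^2)$ for $k\ge k_0$. For these $k$ the eigenvalues are $-\lambda_k$ (slow) and $-\mu_k$ (fast), where

$$\lambda_k\mu_k=b^2,\qquad \mu_k\ge k^2,\qquad ck^{-2}\le\lambda_k\le Ck^{-2},\qquad \lambda_k\le 2b/3.$$

The corresponding eigenvectors are $e_k=(-\lambda_k/b,1)\phi_k$ and $(1,-\lambda_k/b)\phi_k$. They are uniformly independent, and $(c_k)$ is bounded. Hence, for $Y\in H_k$,

$$\mathcal Ce^{tA}Y=p\,e^{-\lambda_kt}+p'e^{-\mu_kt},\qquad|p|\le Ck^{-2}\|Y\|,\quad|p'|\le C\|Y\|.\tag{2.3}$$

Summing over $k$ with the Cauchy–Schwarz inequality, we obtain

$$\|\mathcal Ce^{tA}P_-\|\le C(1+t^{-1/4}).\tag{2.4}$$

Finally, the identity $a_k=\lambda_k+b^2/\lambda_k$ gives

$$\lambda_k-\lambda_l\ge b^{-2}\lambda_k\lambda_l\,\pi^2(l^2-k^2)\qquad(l>k\ge k_0).\tag{2.5}$$

We denote by $Y^Q$ the solution of (2.1) with $Y_0=0$ and $F=0$; see Proposition 3.1.

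**Lemma 2.1.** *Assume (H1).*

1. *The map $\xi\mapsto(\mathcal Ce^{ihA}\xi)_{0\le i<m}$ is injective on $H_+$.*
2. *For $s\in\mathbb T$ and $\xi\in H_+$ there is an admissible control $Q$, linear in $\xi$ and supported in $[s,s+mh)$, such that $|Q|\le C\|\xi\|$ and*
$$e^{(t-s)A}\xi+P_+Y^Q(t)=0\qquad\text{for }t\ge s+mh.$$

We call this control the *burst* that cancels $\xi$ from time $s$.

*Proof.* Different blocks $A_k$ have no common eigenvalue. Every left or right eigenvector of $A_k$ has a nonzero first component. The control enters $H_k$ through the vector $(-\phi_k'(1),0)\neq0$; let $B\in H_+$ collect these vectors. By the Hautus test, $(\mathcal C,A_+)$ is observable and $(A_+,B)$ is controllable.

Since $hb<\pi$, the function $\omega\mapsto e^{h\omega}$ is injective on the spectrum of $A_+$, with nonzero derivative. Thus $A_+$ is a polynomial in $e^{hA_+}$, and both properties pass to $e^{hA_+}$. This proves (1).

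Over one clock step,

$$P_+Y^Q((i+1)h)=e^{hA_+}P_+Y^Q(ih)+Q(ih)\Big(\int_0^he^{(h-r)A_+}e^{\delta r}\,dr\Big)B.$$

The matrix in parentheses commutes with $A_+$. It is invertible because $h|\operatorname{Im}\omega_l|<2\pi$ for every $l$. This discrete system is therefore controllable in $m$ steps, which proves (2). ∎

The next lemma says that the sensor sees many slow modes.

**Lemma 2.2.** *Assume (H2). There is an integer $K$ such that, for every large $n$, at least $n$ indices $k\in[n,Kn]$ satisfy $|c_k|\ge e^{-Kn}$.*

*Proof.* For a $C^1$ density, integration by parts gives

$$c_k=\frac{\sqrt2}{k\pi}\big(g(0)-(-1)^kg(1)+o(1)\big).$$

The claim follows by taking indices of a suitable parity.

Suppose now that an interval $I\subset(0,1)$ lies at distance $d\in(0,1)$ from the support of $\nu$. We use the Turán–Nazarov inequality [Naz94]: there is $C_I>1$ such that every trigonometric polynomial $p=\sum p_ke^{ik\pi x}$ with at most $r$ nonzero terms satisfies $\sum|p_k|\le C_I^r\sup_I|p|$.

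The function

$$u=\sum_k c_ke^{-k^2\pi^2/(Kn)}\phi_k$$

is the Dirichlet heat flow of $\nu$ at time $1/(Kn)$. The Gaussian bound for the heat kernel gives $\sup_I|u|\le C\sqrt{Kn}\,e^{-d^2Kn/4}$.

Assume that the conclusion fails for $n$. Let $p$ consist of the terms of $u$ with $k<n$, together with those for which $n\le k\le Kn$ and $|c_k|\ge e^{-Kn}$. Then $p$ contains at most $4n$ exponentials, and $|u-p|\le CKn\,e^{-Kn}$. Fix $l$ with $c_l\neq0$. For $n>l$ we obtain

$$|c_l|e^{-l^2\pi^2}\le C\,C_I^{4n}Kn\,e^{-d^2Kn/4}.$$

If $d^2K>16\log C_I$, this is impossible for large $n$. ∎

## 3. Well-posedness and volume estimates

### 3.1. Well-posedness result

For a bounded interval $I$, let $\mathcal E(I)=C(\bar I;L^2)\cap L^2(I;H^1)$. The inequality $\|V\|_{L^6}^6\le C\|V\|_{H^1}^2\|V\|_{L^2}^4$ shows that $\mathcal E(I)$ embeds in $L^6(I\times(0,1))$.

**Proposition 3.1.** *Let $Y_0\in H$ and let $Q$ be admissible.*

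1. *For $F\in L^2_{\rm loc}([0,\infty);L^2)$, system (2.1) has a unique solution, and*
$$\|V\|_{\mathcal E(I_i)}+\sup_{I_i}\|Y\|+|\mathcal CY((i+1)h)|\le C\big(\|Y(ih)\|+|Q(ih)|+\|F\|_{L^2(I_i;L^2)}\big).\tag{3.1}$$
2. *For $F=F_\kappa(V)$ there is a unique global solution in the same class, depending continuously on the data.*
3. *In case (2), write $Y(t)=e^{tA}Y_0+Y^Q(t)+\mathcal R(t;Y_0,Q)$. Fix $T$ and $R'$. As $\kappa\to0$, the quantities $\mathcal R$ and $\mathcal C\mathcal R$, and their Lipschitz constants with respect to $Y_0$, are $O(\kappa)$. This is uniform for $t\in\mathbb T\cap[0,T]$, $\|Y_0\|\le R'$ and $|e^{-\delta t}Q|\le R'$.*

*Proof.* On $I_i$, subtract $xQ(t)$ from $V$. This gives homogeneous boundary conditions and adds smooth sources of size $C|Q(ih)|$. The energy estimate and the $L^2$–$H^1$ smoothing of the heat equation prove (1).

The derivative $\partial_VF_\kappa$ is at most $(1+a)^2/3$. The usual Galerkin and monotonicity argument therefore gives (2), one clock interval at a time.

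The remainder $\mathcal R$ solves the linear problem with zero data and source $F_\kappa(V)$. On bounded subsets of $\mathcal E((0,T))$, the map $F_\kappa$ into $L^2(0,T;L^2)$ has size and Lipschitz constant $O(\kappa)$. The contraction principle and (3.1) give (3). ∎

The sample at time $ih$ depends only on the control before $ih$. Every scheme thus defines a unique global solution, which is a Borel function of the initial datum.

### 3.2. Volume estimates

For bounded linear functionals $\ell_1,\dots,\ell_n$ on a real Hilbert space $X$, put

$$J(\ell_1,\dots,\ell_n)=|\ell_1\wedge\dots\wedge\ell_n|=\prod_{j=1}^n\operatorname{dist}\big(\ell_j,\operatorname{span}_{i<j}\ell_i\big).\tag{3.2}$$

This is also the product of the singular values of the map $(\ell_j)_j:X\to\mathbb R^n$. The image of the unit ball under this map has volume at most $2^nJ$.

**Lemma 3.2.** *Let $U_\pm:X\to H_\pm$ have norms at most $C_0$. Let $0\le t_j\le\tau$, and suppose that $\ell_j=\mathcal Ce^{t_jA}U_++\ell_j'$ for $1\le j\le n$.*

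1. *If $\|\ell'_j\|\le C_0$ for all $j$, then $\log J\le\Lambda\tau+C(n+\log(1+\tau))$.*
2. *Suppose that $\tau\le T$ and $\sqrt T/\log^2T\le n\le\sqrt T$. Suppose also that, for some $0\le s\le\min_jt_j-h$,*
$$\|\ell_j'-\mathcal Ce^{(t_j-s)A}U_-\|\le e^{-T^{3/5}}\qquad\text{for all }j.$$
*Then, uniformly as $T\to\infty$,*
$$\log J\le\Lambda\tau-\big(\tfrac14-o(1)\big)n^2\log T.$$

*Proof.* Expand the exterior product by multilinearity. There are $2^n$ terms, and those with more than $m$ factors $\mathcal Ce^{t_jA}U_+$ vanish.

In a Jordan basis of $A_+$, the $i$-th coordinate of $\mathcal Ce^{t_jA_+}$ is at most $C(1+\tau)e^{\tau\operatorname{Re}\omega_i}$ in modulus. A minor uses each coordinate at most once. Therefore any exterior product of these factors has norm at most $C(1+\tau)^me^{\Lambda\tau}$, and

$$J\le C2^n(1+\tau)^me^{\Lambda\tau}\max_{|D|\ge n-m}\Big|\bigwedge_{j\in D}\ell_j'\Big|.\tag{3.3}$$

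Hadamard's inequality gives (1).

For (2), let $\mathsf s_1\ge\mathsf s_2\ge\cdots$ be the singular values of $(\ell_j')_j$. By (2.4), they are at most $C\sqrt n$. Put $d=\lceil n/\log T\rceil=T^{1/2-o(1)}$, and let $d\le r\le n$. We approximate $(\mathcal Ce^{(t_j-s)A}U_-)_j$ by keeping the planes $H_k$ with $k\le d$ unchanged. For $k>d$, we drop the fast term in (2.3) and replace the slow exponential by its Taylor polynomial of degree $r-1$.

The approximation has rank at most $2d+r$. Consequently,

$$\mathsf s_{2d+r+1}\le C\sqrt n\left(\frac{(CT/d^2)^r}{r!}+e^{-hd^2}+e^{-T^{3/5}}\right)\le T^{-(1/2-o(1))r}.$$

Here we used $r!\ge(d/e)^r$, and the fact that the last two terms in parentheses are smaller than $T^{-n}$. It follows that, for $|D|\ge n-m$,

$$\Big|\bigwedge_{j\in D}\ell'_j\Big|\le\prod_{i\le|D|}\mathsf s_i\le(C\sqrt n)^{3d}\prod_{r=d}^{|D|-2d-1}T^{-(1/2-o(1))r}=T^{-(1/4-o(1))n^2}.$$

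Substitution in (3.3) proves (2). ∎

For a finite set $\sigma\subset\mathbb R$, let $\Delta(\sigma)$ be the product of the distances between its unordered pairs of points.

**Lemma 3.3.** *Assume (H2). For large $n$, let $\mathcal K_n$ be a set of $n$ indices given by Lemma 2.2. For every $\sigma\subset[0,T]$ with $n$ elements,*

$$\log\big|\det(\mathcal Ce^{tA}e_k)_{t\in\sigma,\,k\in\mathcal K_n}\big|\ge\log\Delta(\sigma)-\tfrac32n^2\log n-C(n^2+T/n).$$

*Proof.* The entries are $-b^{-1}\lambda_kc_ke^{-\lambda_kt}$, and $\prod_{k\in\mathcal K_n}b^{-1}\lambda_k|c_k|\ge e^{-Cn^2}$. The Harish-Chandra–Itzykson–Zuber formula [HC57, IZ80] states that

$$\big|\det(e^{-\lambda_kt})\big|=\frac{\Delta(\{\lambda_k\})\,\Delta(\sigma)}{\prod_{i=1}^{n-1}i!}\int_{U(n)}\exp\big(-\operatorname{tr}[\operatorname{diag}(\lambda_k)\,U\operatorname{diag}(t)\,U^*]\big)\,dU,$$

where $dU$ is the Haar probability measure. The integrand is at least $e^{-T\sum\lambda_k}\ge e^{-CT/n}$. By (2.5), $|\lambda_k-\lambda_l|\ge c|k-l|/n^3$ for $k,l\in[n,Kn]$. Hence

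$$\Delta(\{\lambda_k\})\ge(c/n^3)^{n(n-1)/2}\prod_{i=1}^{n-1}i!\,,$$

and the estimate follows. ∎

## 4. Exponential stabilizability

In this section we assume (H1). We design the scheme for (2.1) with an unknown, exponentially decaying source $F$. The nonlinearity will later be treated as such a source.

### 4.1. Event-triggered rule

Let $\eta=\delta/2-\epsilon>0$. Let $X$ be the Hilbert space of pairs $z=(Y_0,F)$ with norm

$$\|z\|^2=\|Y_0\|^2+\int_0^\infty e^{2\eta t}\|F(t)\|^2\,dt.$$

Denote by $Y^z$ the solution of (2.1) with $Q=0$, so that in general $Y=Y^z+Y^Q$. For $t\in\mathbb T$, put $\ell_t(z)=\mathcal CY^z(t)$. The threshold of the rule is

$$\theta(t)=e^{\varphi(t)}(1+t)^{-2}.$$

**Definition 4.1.**

1. (Event times) Put $t_0=0$ and $Z_0=X$. Recursively, let
$$t_{j+1}=\min\{t\in\mathbb T:\ t>t_j,\ \|\ell_t|_{Z_j}\|>\theta(t)\},\qquad Z_{j+1}=Z_j\cap\ker\ell_{t_{j+1}}.$$
If the set is empty, put $t_{j+1}=\infty$ and stop. The events are the finite times $t_j$ with $j\ge1$.
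2. (Control action) Let $\hat z_j$ be the orthogonal projection of $z$ onto $Z_j^\perp$. At time $t_j$, start the burst $Q_j$ that cancels
$$\xi_j=P_+Y^{\hat z_j-\hat z_{j-1}}(t_j).$$
The control is $Q=\sum_jQ_j$.

Thus an event occurs when the previous samples no longer predict the output to within $\theta(t)\|z\|$ for every $z$. The event times do not depend on $z$.

This is a scheme in the sense of Definition 1.1. Indeed, $\ell_{t_j}(z)=\mathcal CY(t_j)-\mathcal CY^Q(t_j)$ is known from the sample and the earlier bursts. The projection $\hat z_j$ is obtained from $\ell_{t_1}(z),\dots,\ell_{t_j}(z)$ by solving a $j\times j$ Gram system. The control is linear in the samples.

We record a decomposition of the output. Define the bounded operator

$$U_+z=P_+Y_0+\int_0^\infty e^{-rA_+}P_+(F(r),0)\,dr.$$

Duhamel's formula, (2.2) and (2.4) give

$$P_+Y^z(t)=e^{tA}U_+z+O(e^{-\eta t})\|z\|,\qquad\|P_-Y^z(t)\|\le C\|z\|,\tag{4.1}$$

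and, for $0\le s\le t-h$,

$$\ell_t(z)=\mathcal Ce^{tA}U_+z+\mathcal Ce^{(t-s)A}P_-Y^z(s)+O(e^{-\eta s})\|z\|.\tag{4.2}$$

### 4.2. Number of events

For any set of events, let $S(T)=\sum_{j\ge1,\ t_j\le T}\varphi(t_j)$. Summation by parts gives

$$N(T)=\frac{S(T)}{\epsilon T^\alpha}+\frac\alpha\epsilon\int_h^T\frac{S(t)}{t^{1+\alpha}}\,dt\qquad(T\ge h).\tag{4.3}$$

**Proposition 4.2.** *The schedule of Definition 4.1 satisfies $N(T)\le(1+o(1))\mathsf N(T)$.*

*Proof.* The norm of $\ell_{t_j}$ on $Z_{j-1}$ is its distance to the span of the previous functionals. Omitting some of them can only increase this distance. By (3.2), every finite set $\sigma$ of events satisfies

$$J\big((\ell_t)_{t\in\sigma}\big)\ge\prod_{t\in\sigma}\theta(t).\tag{4.4}$$

Let $\alpha\le\frac12$. Fix $\beta>2\sqrt\Lambda$, and put $n=\lceil\beta\sqrt{T/\log T}\rceil$ and $s=T^{2/3}$. Suppose that $[s+h,T]$ contains $n$ events. By (4.2), Lemma 3.2(2) applies with $U_-z=P_-Y^z(s)$. Together with (4.4), it gives

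$$-2n\log(1+T)\le\big(\Lambda-\beta^2/4+o(1)\big)T.$$

This is false for large $T$. Hence

$$N(T)\le N(T^{2/3}+h)+\big\lceil\beta\sqrt{T/\log T}\big\rceil.$$

Apply this inequality again at $T^{2/3}+h$, and use $N(t)\le t/h$. The first term on the right is then $O(T^{4/9})$. Letting $\beta\downarrow2\sqrt\Lambda$ proves the claim.

Let $\alpha>\frac12$. Apply (4.4) to all events up to time $T$, and use Lemma 3.2(1) with $s=0$ in (4.2). We get

$$\sum_{j\ge1,\ t_j\le T}\big(\varphi(t_j)-2\log(1+t_j)-C\big)\le\Lambda T+C\log(1+T).$$

The summand is $(1-o(1))\varphi(t_j)$ as $t_j\to\infty$. Thus $S(T)\le(\Lambda+o(1))T$, and (4.3) completes the proof. ∎

### 4.3. Stability analysis

We first show that the unstable part of the state is known to the accuracy of the threshold.

**Lemma 4.3.** *If $z\in Z_j$ and $0\le t\le t_{j+1}$, then $\|P_+Y^z(t)\|\le C\theta(t)\|z\|$, with $C$ independent of $j$.*

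*Proof.* The spaces $Z_i$ decrease, so the definition of the event times gives

$$|\ell_r(z)|\le\theta(r)\|z\|\qquad\text{for all }r\in\mathbb T\text{ with }r<t_{j+1}.\tag{4.5}$$

The ratio $\theta(r)/\theta(t)$ is bounded when $|r-t|$ is bounded. In view of (4.1), it suffices to treat large $t\in\mathbb T$.

Let $\chi_0$ be the characteristic polynomial of $e^{hA}$ on the sum of the planes $H_k\subset H_-$ with $k<k_0$. Write

$$\chi(x)=(x-1)^2\chi_0(x)=\sum_l\chi^{(l)}x^l .$$

Put $t'=t-(m+\deg\chi)h$ and $s=t/2$. For $0\le i<m$, formula (4.2) yields

$$
\begin{aligned}
\sum_l\chi^{(l)}\ell_{t'+(i+l)h}(z)={}&\mathcal Ce^{ihA}\chi(e^{hA})e^{t'A}U_+z\\
&+\mathcal Ce^{(t'+ih-s)A}\chi(e^{hA})P_-Y^z(s)+O(e^{-\eta s})\|z\|.
\end{aligned}
$$

By (4.5), the left side is $O(\theta(t))\|z\|$.

In the second term on the right, $\chi(e^{hA})$ annihilates the planes with $k<k_0$. The fast terms are exponentially small. For the slow terms,

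$$|\chi(e^{-h\lambda_k})|e^{-\lambda_kt/4}\le C\lambda_k^2e^{-\lambda_kt/4}\le Ct^{-2}.$$

By (2.3), this second term is $O(t^{-2})\|z\|$. The first term on the right is therefore $O(\theta(t))\|z\|$ for every $i<m$.

The roots of $\chi$ lie in the closed unit disc, so $\chi(e^{hA_+})$ is invertible. Lemma 2.1(1) now gives $\|e^{t'A}U_+z\|\le C\theta(t)\|z\|$. The conclusion follows from (4.1). ∎

**Proposition 4.4 (Input-to-state estimate).** *For every $z\in X$, the closed-loop solution of (2.1) satisfies*

$$\|Y(t)\|+|Q(t)|\le Ce^{\varphi(t)}\|z\|,\qquad t\ge0.$$

*Proof.* The vector $\hat z_i-\hat z_{i-1}$ belongs to $Z_{i-1}\cap Z_i^\perp$ and has norm at most $\|z\|$. Lemma 4.3 gives $\|\xi_i\|\le C\theta(t_i)\|z\|$. Since the events lie on the clock,

$$\sum_{i\ge1,\ t_i\le t}\|\xi_i\|\le Ce^{\varphi(t)}\|z\|.\tag{4.6}$$

The space $Z_i$ contains every pair $(0,F)$ with $F$ supported after $t_i$. Hence the source component of $\hat z_i-\hat z_{i-1}$ vanishes after $t_i$. For $t_j\le t<t_{j+1}$ it follows that

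$$P_+Y(t)=P_+Y^{z-\hat z_j}(t)+\sum_{i=1}^j\Big(e^{(t-t_i)A}\xi_i+P_+Y^{Q_i}(t)\Big).$$

Lemma 4.3 bounds the first term, because $z-\hat z_j\in Z_j$. The $i$-th summand has norm at most $C\|\xi_i\|$ during the burst, and it vanishes afterwards.

Likewise, $\|P_-Y^{Q_i}(t)\|+|Q_i(t)|\le C\|\xi_i\|$ for all $t$. This follows from (3.1) during the burst and from (2.2) afterwards. Estimates (4.1) and (4.6) finish the proof. ∎

We can now state the first main result.

**Theorem 4.5.** *Assume $\Lambda>0$ and (H1). The scheme of Definition 4.1 has a fixed schedule with $N(T)\le(1+o(1))\mathsf N(T)$. Its control is linear in the samples and changes at most $m+1$ times per event. There are $M,r>0$ such that:*

1. *the linearized system satisfies (1.2) for every initial datum;*
2. *the cubic system satisfies (1.2) whenever $\|(v_0,w_0)\|\le r$.*

*If $0<a<1$, a scheme with one additional, state-dependent event gives (1.2) for every datum of the cubic system, with $M$ depending on $\|(v_0,w_0)\|$.*

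*Proof.* The count is Proposition 4.2. The control $q$ can change only at the times $t_j+ih$ with $0\le i\le m$. Statement (1) is Proposition 4.4 with $F=0$.

For (2), take $\kappa=1$, and let $F=F_1(V)$ along the closed-loop solution. Put

$$z_\tau=(Y_0,F\mathbf 1_{[0,\tau]}),\qquad g(\tau)=\|z_\tau\|.$$

The function $g$ is continuous and $g(0)=\|Y_0\|$. By causality, the solution agrees on $[0,\tau]$ with the linear closed-loop solution driven by $z_\tau$. Proposition 4.4, estimate (3.1) and the inequality $\varphi(t)\le\epsilon(1+t)$ give

$$\|V\|_{L^6((I_i\cap[0,\tau])\times(0,1))}\le Ce^{\epsilon ih}g(\tau).$$

Since $\eta-\delta+2\epsilon=-\eta$ and $\eta-2\delta+3\epsilon<-\eta$, we obtain

$$\|e^{\eta t}F\|_{L^2(I_i\cap[0,\tau];L^2)}\le Ce^{-\eta ih}\big(g(\tau)^2+g(\tau)^3\big).$$

Summing over $i$ yields $g\le\|Y_0\|+C(g^2+g^3)$. For small $\|Y_0\|$, continuity forces $g\le2\|Y_0\|$ at all times. Proposition 4.4 then proves (2).

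Finally, let $0<a<1$. Since $-(v-1)(v-a)\le\frac14$, the uncontrolled cubic system satisfies

$$\frac12\frac d{dt}\Big(\|v\|^2+\frac\rho\gamma\|w\|^2\Big)\le-\Big(\pi^2-\frac14\Big)\|v\|^2-\frac{\delta\rho}\gamma\|w\|^2 .$$

Keep $q=0$ until the first clock time at which $\|(v,w)\|\le r$. Trigger an event at that time, and start the preceding scheme from it. The waiting time is bounded in terms of $\|(v_0,w_0)\|$, which proves the last assertion. ∎

## 5. Optimality of the number of events

In this section we assume (H2). Let $\mathbb P$ be a Gaussian measure on $H$ under which the sine coefficients of the two components are independent. We assume that the coefficients of index $k$ have standard deviation at least $e^{-Ck}$; the mean is arbitrary. This class contains measures concentrated on analytic functions. It is preserved by the rescaling of $w$ in Section 2, so we regard $\mathbb P$ as the law of $Y_0$.

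### 5.1. A causal change of variables

Feedback shifts each sample by a function of the earlier ones, and such shifts preserve volume. The following version allows a small nonlinear error.

**Lemma 5.1.** *For $1\le j\le p$, let $g_j:\mathbb R^{j-1}\times\mathbb R^p\to\mathbb R$ be Borel and $2^{-p}$-Lipschitz in its second argument. Define $\zeta=\Theta(\xi)$ recursively by*

$$\zeta_j=\xi_j+g_j(\zeta_1,\dots,\zeta_{j-1};\xi).$$

*Then $|\Theta^{-1}(B)|\le2^p|B|$ for every Borel set $B\subset\mathbb R^p$.*

*Proof.* Write $\xi=(\xi_1,\xi')$. The first equation has a unique solution $\xi_1=\psi(\zeta_1,\xi')$. It is $2$-Lipschitz in $\zeta_1$ and $1$-Lipschitz in $\xi'$. This proves the case $p=1$, and in general it gives

$$|\Theta^{-1}(B)|\le2\int_{\mathbb R}\big|\{\xi':\Theta(\psi(\zeta_1,\xi'),\xi')\in B\}\big|\,d\zeta_1 .$$

For fixed $\zeta_1$, the remaining equations have the same form in dimension $p-1$, with Lipschitz constant at most $2^{-(p-1)}$. Induction and Fubini's theorem conclude the proof. ∎

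### 5.2. Probability of a given set of events

Fix $R\ge1$, and consider a scheme for (2.1) with $F=F_\kappa(V)$. We say that $Y_0$ is *good up to time $T$* if

$$\|Y(t)\|+|Q(t)|\le Re^{\varphi(t)}\qquad(0\le t\le T).$$

For $\sigma\subset\mathbb T\cap[0,T]$, let $\mathcal A_\sigma$ be the set of data that are good up to time $T$ and whose events up to time $T$ are exactly $\sigma$.

For a nonempty finite set $G\subset\mathbb T$, put

$$s_G=\min G-h,\qquad M_G=(\mathcal Ce^{(t-s_G)A})_{t\in G}:H\to\mathbb R^G.$$

Let $J_G$ be the quantity (3.2) for these functionals.

**Proposition 5.2.** *For every $T\in\mathbb T$ there is $\kappa_T>0$, depending also on $R$, with the following property. Let $0\le\kappa\le\kappa_T$, and let $\sigma\subset\sigma'\subset\mathbb T\cap[0,T]$, where $n=|\sigma'|$ exceeds a fixed constant. For every scheme and every partition of $\sigma'$ into groups $G$,*

$$
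\begin{aligned}
\log\mathbb P(\mathcal A_\sigma)\le{}&-\Lambda T+m\varphi(T)+\sum_{t\in\sigma'}\varphi(t)+\tfrac32n^2\log n\\
&-\log\Delta(\sigma')+\sum_G\log J_G+C(n^2+T/n).
\end{aligned}\tag{5.1}
$$

*The constant $C$ depends only on $R$, $\mathbb P$ and the fixed parameters.*

*Proof.* **Step 1: coordinates on the initial data.** Let

$$E=H_+\oplus\operatorname{span}\{e_k:k\in\mathcal K_n\},$$

and condition on the projection $Y'$ of $Y_0$ onto $E^\perp$. A Gaussian vector with covariance at least $\varsigma^2I$ has conditional variance at least $\varsigma^2$ along any line. Since $\mathcal K_n\subset[n,Kn]$, the conditional law on $Y'+E$ has density at most $e^{Cn^2}$.

Write $\sigma'=\{\tau_1<\dots<\tau_n\}$. On $Y'+E$ we use the affine coordinates

$$\xi=\big(\mathcal Ce^{\tau_1A}Y_0,\dots,\mathcal Ce^{\tau_nA}Y_0,\ P_+e^{TA}Y_0\big)\in\mathbb R^{n+m}.$$

Because $P_+e_k=0$, their Jacobian matrix is block triangular. Its determinant has modulus

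$$\mathcal D\ge2^{-n}e^{\Lambda T}\big|\det(\mathcal Ce^{tA}e_k)_{t\in\sigma',\,k\in\mathcal K_n}\big|.\tag{5.2}$$

This is positive by Lemma 3.3. In particular, every $M_G$ is onto.

**Step 2: the effect of feedback.** Along the closed-loop solution, put

$$\zeta=\big(\mathcal CY(\tau_1),\dots,\mathcal CY(\tau_n),\ P_+Y(T)\big).$$

Let $R'=Re^{\varphi(T)}$. For an arbitrary vector $\zeta$, let $Q_\zeta$ be the control that the law produces from the event set $\sigma$ and the corresponding entries of $\zeta$. We truncate the values of $e^{-\delta t}Q_\zeta$ to $[-R',R']$. The restriction of $Q_\zeta$ to $[0,t)$ depends only on the entries $\zeta_j$ with $\tau_j<t$.

Let $\Pi$ be the metric projection of $H$ onto the ball of radius $R'$. On $\mathcal A_\sigma$, neither the truncation nor $\Pi$ has any effect. Hence, for $j\le n$,

$$\zeta_j=\xi_j+\mathcal CY^{Q_\zeta}(\tau_j)+\mathcal C\mathcal R(\tau_j;\Pi Y_0,Q_\zeta).$$

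The last $m$ coordinates satisfy the same identity with $P_+$ and $T$ in place of $\mathcal C$ and $\tau_j$.

By Proposition 3.1(3), for small $\kappa$ these equations define a map $\Theta$ as in Lemma 5.1. On $\mathcal A_\sigma$ we have $\zeta=\Theta(\xi)$. The required smallness of $\kappa$ is independent of $Y'$ and of the scheme.

**Step 3: the possible values of $\zeta$.** For $\tau_j\in G$, define

$$\psi_j=\mathcal CY^{Q_\zeta}(\tau_j)-\mathcal Ce^{(\tau_j-s_G)A}Y^{Q_\zeta}(s_G).$$

This is a Borel function of $\zeta_1,\dots,\zeta_{j-1}$. On $\mathcal A_\sigma$,

$$(\zeta_j-\psi_j)_{\tau_j\in G}=M_GY(s_G)+O(\kappa).$$

Since $M_G$ is onto, for small $\kappa$ this vector lies in the image under $M_G$ of the ball of radius $2Re^{\varphi(s_G)}$. Moreover, $\|P_+Y(T)\|\le Re^{\varphi(T)}$.

Subtracting the functions $\psi_j$ preserves Lebesgue measure, by Fubini's theorem. Thus $\zeta$ belongs to a Borel set $B$ with

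$$|B|\le\big(2Re^{\varphi(T)}\big)^m\prod_G\big(4Re^{\varphi(s_G)}\big)^{|G|}J_G.$$

For a given $T$ there are finitely many sets $\sigma'$ and partitions, so one $\kappa_T$ serves for all of them.

Lemma 5.1 now gives

$$\mathbb P(\mathcal A_\sigma\mid Y')\le e^{Cn^2}2^{n+m}|B|/\mathcal D.$$

We insert (5.2) and Lemma 3.3, use $\varphi(s_G)\le\varphi(t)$ for $t\in G$, and integrate over $Y'$. This proves (5.1). ∎

### 5.3. The lower bound

Set $\Lambda'=\Lambda$ if $\alpha<1$, and $\Lambda'=\Lambda-m\epsilon$ if $\alpha=1$.

**Theorem 5.3.** *Assume $\Lambda>0$ and (H2), and let $h>0$ be arbitrary.*

1. *Consider any scheme for the linearized system. For $\mathbb P$-almost every datum such that*
$$\sup_{t\ge0}e^{\delta t-\varphi(t)}\big(\|(v,w)(t)\|+|q(t)|\big)<\infty,$$
*we have*
$$\liminf_{T\to\infty}\frac{N(T)}{\mathsf N(T)}\ge\frac{\Lambda'}\Lambda .$$
2. *Suppose that a scheme gives (1.2) for the cubic system, with a fixed $M$, for all data in a ball centered at the origin. Then the same inequality holds with $N(T)$ replaced by its supremum over that ball.*

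*Proof.* Fix $R$. In Steps 1 and 2 we define exceptional sets $\mathcal B_T$ and prove that

$$\mathbb P(\mathcal B_T)\le e^{-cT}\qquad\text{for all large }T\in\mathbb T,\tag{5.3}$$

uniformly over all schemes and all $\kappa\le\kappa_T$. In both steps $n\le\sqrt T$. The number of possible event sets with at most $n$ elements is then at most $(1+T/h)^n=e^{o(T)}$. It therefore suffices to bound each $\mathbb P(\mathcal A_\sigma)$.

**Step 1: the case $\alpha\le\frac12$.** Fix $0<\beta<2\sqrt\Lambda$, and put $n=\lfloor\beta\sqrt{T/\log T}\rfloor$. Let $\mathcal B_T$ be the set of data that are good up to time $T$ and satisfy $N(T)\le n$. Enlarge each possible event set $\sigma$ to a set $\sigma'$ of exactly $n$ clock times in $(0,T]$.

Clusters of events make $\Delta(\sigma')$ small. We choose the groups so that the factors $J_G$ compensate for this. Divide $(0,T]$ into $L=\lceil\log^2T\rceil$ equal windows. Call a window *crowded* if it contains at least $n/\log T$ points of $\sigma'$. There are at most $\log T$ crowded windows.

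The points in each maximal run of adjacent crowded windows form a *large group*. Every other point forms a group by itself. Let

$$\Sigma=\sum_{G\text{ large}}|G|^2\le n^2.$$

Lemma 3.2(2) applies to each large group, with $U_\pm=P_\pm$, $s=0$ and $\tau=\max G-s_G$. These values of $\tau$ have sum $O(T/\log T)$. For a singleton, $J_G\le C$. Therefore

$$\sum_G\log J_G\le-\tfrac14\Sigma\log T+o(T).\tag{5.4}$$

Next, consider two points in different groups. Their distance is at least $T/L$, unless they lie in equal or adjacent windows of which at least one is not crowded. There are at most $3n^2/\log T$ such exceptional pairs, and their distances are at least $h$. Inside a large group, the clock gives

$$\log\Delta(G)\ge\sum_{i<|G|}\log(h^ii!)=\big(\tfrac14-o(1)\big)|G|^2\log T.$$

Since $n^2\log\log T=o(T)$, these estimates imply

$$\log\Delta(\sigma')\ge\tfrac12(n^2-\Sigma)\log T+\tfrac14\Sigma\log T-o(T).\tag{5.5}$$

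Insert (5.4) and (5.5) in (5.1). The terms containing $\Sigma$ cancel. Also $(n+m)\varphi(T)=o(T)$ and $\log n\le\frac12\log T$. We obtain

$$\log\mathbb P(\mathcal A_\sigma)\le-\Lambda T+\tfrac14n^2\log T+o(T)=-\big(\Lambda-\tfrac14\beta^2-o(1)\big)T.$$

This proves (5.3).

**Step 2: the case $\alpha>\frac12$.** We may assume $\Lambda'>0$. Fix $0<\lambda<\Lambda'$ and $1-\alpha<\beta<\frac12$, and put $n=\lfloor T^\beta\rfloor$. Let $\mathcal B_T$ be the set of data that are good up to time $T$ and satisfy

$$N(T)\le n,\qquad S(T)\le\lambda T.$$

Enlarge $\sigma$ to $n$ points by adding the earliest unused clock times. These times are at most $nh$, so they contribute $O(n^2)$ to the sum of $\varphi$ in (5.1). Take all groups to be singletons. Since $\log\Delta(\sigma')\ge-Cn^2$, we get

$$\log\mathbb P(\mathcal A_\sigma)\le(\lambda-\Lambda'+o(1))T,$$

which proves (5.3).

Put $T_*=\mathsf N(T)^{1/\beta}$. This tends to infinity. It is $o(T)$ if $\alpha<1$, and it is a multiple of a power of $\log T$ if $\alpha=1$. Suppose that a datum is good up to time $T$ and belongs to no $\mathcal B_t$ with $t\in\mathbb T\cap[T_*,T]$. If $N(T)\le\mathsf N(T)$, then $N(t)\le t^\beta$ at all these times, and so $S(t)>\lambda t$. Formula (4.3) gives

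$$N(T)\ge\big(\lambda/\Lambda-o(1)\big)\mathsf N(T).\tag{5.6}$$

If $N(T)>\mathsf N(T)$, inequality (5.6) is immediate.

**Step 3: conclusion.** For (1), take $\kappa=0$. By (5.3) and the Borel–Cantelli lemma, almost every datum belongs to only finitely many sets $\mathcal B_T$. Let $R$ range over the positive integers. Let $\beta\uparrow2\sqrt\Lambda$ in Step 1, or $\lambda\uparrow\Lambda'$ in Step 2, along a sequence. Since $N$ is constant between clock times, (1) follows.

For (2), choose $R_0$ with $\mathbb P(\|Y_0\|\le R_0)>\frac12$. Rescale the given scheme by the amplitude $\kappa$, as in Section 2. By (1.2), there is a fixed $R$ such that, for all small $\kappa$, every datum with $\|Y_0\|\le R_0$ is good for all time.

Put $T_*=T$ when $\alpha\le\frac12$. Given a large $T\in\mathbb T$, take $\kappa>0$ small and below $\kappa_t$ for every clock time $t\le T$. By (5.3), the union of the sets $\mathcal B_t$ with $T_*\le t\le T$ has probability less than $\frac12$. Some datum with $\|Y_0\|\le R_0$ therefore avoids this union.

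The corresponding datum of (1.1) lies in the given ball. It has more than $\lfloor\beta\sqrt{T/\log T}\rfloor$ events in the first case, and it satisfies (5.6) in the second. Taking the same limits in $\beta$ and $\lambda$ proves (2). ∎

## 6. Some considerations on the hypotheses

### 6.1. Sensors

A point electrode at $x_0\in(0,1)$ always satisfies (H2). It satisfies the sensor condition in (H1) unless $\sin(k\pi x_0)=0$ for some $k\le m/2$. This excludes finitely many positions.

The functional transmitted in [HMT24] has as density the smooth backstepping kernel $k(1,\cdot)$. Its endpoint value is $k(1,1)=(a-\lambda)/2$, where $\lambda$ is the damping parameter, so (H2) holds for $\lambda\ne a$. If $c_l=0$, the free solutions in the plane $H_l$ also solve the continuous backstepping closed loop. Hence the sensor condition in (H1) holds whenever that feedback attains the rate $\delta$.

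Some hypothesis like (H2) is necessary. If $\nu$ has density $\sum_{a_k<0}\phi_k$, then $m$ consecutive samples determine $P_+Y$ exactly in the linearized system. A single burst then gives the rate $\delta$.

### 6.2. Controls that change only at events

In [HMT24] the control is held constant between consecutive events. Our scheme has this property once the $m$ clock times after each event are also declared to be events. Thus, under (H1) and (H2), the least number of events for the rate $\delta$ in this architecture lies, to first order, between

$$2\sqrt{\Lambda T/\log T}\qquad\text{and}\qquad2(m+1)\sqrt{\Lambda T/\log T}.$$

We do not determine the exact constant under this additional constraint.

If $\nu$ has an $L^2$ density, one may also allow a sample at $t=0$, as in [HMT24]. In Section 5 it is treated as a singleton group with $s_G=0$, and the estimates are unchanged.

### 6.3. The optimal schedule

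Under (H1) and (H2), Theorem 5.3 applies to the schedule of Definition 4.1. For $\alpha\le\frac12$, this schedule therefore satisfies

$$N(T)\sim2\sqrt{\Lambda T/\log T},\qquad t_j\sim\frac{j^2\log j}{2\Lambda}.$$

The leading term does not depend on $\rho$, $\gamma$, the clock or the sensor. For the parameters simulated in [HMT24], namely $a=-11$ and $\rho=\gamma=\delta=1$, we have $m=2$, $\Lambda=12-\pi^2$ and $2\sqrt\Lambda\approx2.92$.

The upper bound assumes exact samples and exactly known parameters. Proposition 4.4 allows sources that decay exponentially faster than $e^{-\delta t}$ in the original variables. It does not cover persistent measurement noise.
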